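\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dv}{\operatorname{div}}

\title{Near-Optimal Wasserstein Bounds without Gr\"onwall Factors\\ for Mixed-Type Tabular Flow Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flow matching for tables is trained by predicting endpoints and sampled by solving an ODE up to a time $T<1$. Cha et al.\ bound the resulting $W_2$ error by the square root of the excess endpoint risk $\mathcal E$, multiplied by a factor exponential in the Lipschitz constant of the vector field, plus a truncation term. We replace this multiplier by $\Delta\sqrt D\,(1-T)^{-3/2}$, up to logarithms, where $D$ is the dimension and $\Delta$ is the diameter of the prediction range. The data need only a second moment, and each output coordinate must be a Bayes rule in its own input. On bounded column ranges, any predictor can be given this form without increasing its risk. The bound also covers unmodified FUSE networks, with one weight-dependent constant that enters linearly up to logarithms. Optimizing $T$ improves the guaranteed rate from $1/\log(1/\mathcal E)$ to $\widetilde O(\mathcal E^{1/5})$. A lower bound matches the dependence on risk, dimension, and stopping time up to logarithmic factors.
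\end{abstract}

\section{Introduction}

Synthetic tables must reproduce numerical columns, categorical columns, and the dependence among them. Variational flow matching reduces this task to predicting each clean column from a noisy row \citep{eijkelboom,guzman}. The predictions define an ordinary differential equation (ODE) that turns Gaussian noise into new rows.

Accurate prediction does not by itself imply accurate generation. The risk is measured on noisy data, whereas the ODE evaluates the predictor along its own trajectories. These trajectories can collect in regions that the risk barely sees \citep{benton,cont}.

In their analysis of the FUSE architecture, \citet{cha} control this effect with Gr\"onwall's inequality. Their main theorem bounds the Wasserstein error by the square root of the excess risk, with a coefficient exponential in the Lipschitz constant $L$ of the vector field. Every bounded predictor has $L\ge1/(1-T)$, so the resulting rate is only logarithmic. Total variation analyses avoid the exponential factor by assuming accurate Jacobians or bounded higher derivatives \citep{li,huang}. Passing from total variation to $W_2$, however, costs a further square root.

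We keep the square-root dependence on the risk and remove the exponential factor. Our condition concerns only how each output coordinate responds to its own input coordinate. No constant in the bound measures how strongly the predictor couples different columns.

We make three contributions.
\begin{enumerate}
\item We prove a $W_2$ bound for the usual ODE sampler that is polynomial in $D$ and $1/(1-T)$ and contains no Lipschitz constant. For bounded data, its oracle form contains the theorem of \citet{cha} up to universal constants.
\item We show that the bound applies to every FUSE network. On bounded ranges, every admissible predictor satisfies our coordinate condition with a universal constant.
\item We construct predictors that attain the bound up to logarithmic factors.
\end{enumerate}

\section{Endpoint Prediction for Mixed-Type Data}

We first fix notation and recall the bound to be improved.

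\subsection{Interpolation and Sampling}

A row $X_1\sim p_1$ in $\R^D$ consists of numerical coordinates $X_1^{\rm num}$ and one-hot encodings of categories $C_1^{(k)}$. We assume $\E|X_1|^2<\infty$, where $|\cdot|$ is the Euclidean norm. For an independent $X_0\sim\mathcal N(0,I_D)$, let $X_t=(1-t)X_0+tX_1$ have density $p_t$, and put $m_t(x)=\E[X_1\mid X_t=x]$. Throughout,
\[
T\in[\tfrac12,1),\qquad \sigma=1-T,\qquad M=(\E|X_0-X_1|^2)^{1/2}\ge\sqrt D .
\]
A predictor $f_t(x)\in\R^D$ is a Borel map that lists numerical means $\mu_t(x)$ and probability vectors $\pi_{k,t}(x)$. Its sampler solves
\begin{equation}\label{eq:ode}
\frac{d}{dt}\widehat X_t=v^f_t(\widehat X_t),\qquad v_t^f(x)=\frac{f_t(x)-x}{1-t},\qquad \widehat X_0\sim\mathcal N(0,I_D).
\end{equation}
We write $\widehat p^f_T$ for the law of $\widehat X_T$. Unless stated otherwise, $c$ and $C$ are positive universal constants.

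\subsection{Endpoint Risk}

Let $t$ have a density $\rho\ge\underline\rho>0$ on $[0,T]$, and let $0<\underline\nu\le\nu_t\le\overline\nu<\infty$. The risk and excess risk are
\[
\mathcal R_T(f)=\E\Big[\frac{|X_1^{\rm num}-\mu_t(X_t)|^2}{2\nu_t}-\sum_k\log\pi_{k,t}(X_t)_{C_1^{(k)}}\Big],
\qquad \mathcal E_T(f)=\mathcal R_T(f)-\mathcal R_T(m).
\]
Put $\|h\|_T^2=\int_0^T\|h_t\|^2_{L^2(p_t)}dt$. As shown by \citet{cha}, orthogonality and Pinsker's inequality give
\begin{equation}\label{eq:calib}
\|f-m\|_T^2\le K_{\rho,\nu}\,\mathcal E_T(f),\qquad K_{\rho,\nu}=2\max\{\overline\nu,1\}/\underline\rho .
\end{equation}
Their Theorem~1 states that if $v^f_t$ is $L$-Lipschitz for all $t\le T$ and $\int_0^T|v^f_t(0)|dt<\infty$, then
\begin{equation}\label{eq:old}
W_2(\widehat p_T^f,p_1)\le\frac{\sqrt{\Gamma_L(T)}}{\sigma}\sqrt{K_{\rho,\nu}\mathcal E_T(f)}+\sigma M,
\qquad \Gamma_L(T)=\frac{e^{2LT}-1}{2L}.
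\end{equation}

\section{Proposed Predictor Class}

\subsection{Coordinate Sections}

Fix a compact convex set $\Omega\subset\R^D$ and a number $\Delta\ge\max\{1,\operatorname{diam}\Omega\}$. A predictor is \emph{regular} if it takes values in $\Omega$ and is locally Lipschitz in $x$, uniformly in $t\le T$. This makes \eqref{eq:ode} well posed. The local Lipschitz constants play no further role, and the data need not lie in $\Omega$.

A \emph{section} of $f$ is a scalar function $h:x_j\mapsto f_{t,j}(x)$ obtained by freezing $t$ and the other coordinates $x_{-j}$. Let $\phi$ be the standard normal density and let $\Lambda\ge1$. We consider two kinds of section.

\smallskip\noindent\textit{$(i)$ Bayes sections.} For some probability measure $Q$ on an interval of length at most $\Delta$,
\[
h(u)=\frac{\int y\,\phi\big(\frac{u-ty}{1-t}\big)Q(dy)}{\int\phi\big(\frac{u-ty}{1-t}\big)Q(dy)} .
\]

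\noindent\textit{$(ii)$ Analytic sections.} The function $h$ has a holomorphic extension to the strip $|\operatorname{Im}u|<(1-t)/\Lambda$ whose image has diameter at most $3\Delta$.

\smallskip
The class $\mathcal C_\Lambda$ consists of the regular predictors whose sections are of one of these kinds, for every $j$ and almost every $(t,x_{-j})$. The prior $Q$ may vary with $(j,t,x_{-j})$. If all sections are Bayes, we may take $\Lambda=1$.

\subsection{Examples}

If $X_1\in\Omega$ almost surely, then $m\in\mathcal C_1$. Indeed, $\nabla m_t(x)=t(1-t)^{-2}\operatorname{Cov}(X_1\mid X_t=x)$ is bounded, and $Q$ is the conditional law of $X_{1,j}$ given $X_{t,-j}$.

Leave-one-out networks also have Bayes sections. Such a network computes a prior for each column from the other columns, and then applies Bayes' rule with the known Gaussian likelihood. For a categorical column this gives $\pi_a\propto Q_a\exp\{tx_a/(1-t)^2\}$. As a function of $x_a$, this is the posterior mean for a prior on $\{0,1\}$.

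Finally, every FUSE network lies in $\mathcal C_\Lambda$ for some $\Omega$ and $\Lambda$ that depend on its weights but not on $T$ (Lemma~\ref{lem:fuse}).

\section{Theoretical Analysis}

We first show that Bayes sections cost nothing in risk. We then state the error bound and its converse. The Appendix contains the proofs.

\paragraph{Admissibility.}
The following is a column-wise form of the complete class theorem of \citet{wald50}.

\begin{proposition}\label{prop:complete}
Suppose that each numerical column lies in a known compact interval, and let $\Omega$ be the product of these intervals and the categorical simplices. For every predictor $f$ there is an $\Omega$-valued predictor $f^\sharp$ with Bayes sections such that
\[
\mathcal R_T(f^\sharp)\le\mathcal R_T(f)\qquad\text{for every data law with these ranges.}
\]
If $\mathcal R_T(f)<\infty$, equality forces $f=f^\sharp$ almost everywhere. Moreover, there are $g_n\in\mathcal C_1$ with $\|g_n-f^\sharp\|_T\to0$. Neither $f^\sharp$ nor $g_n$ depends on the data law.
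\end{proposition}

Thus a predictor of finite risk that cannot be uniformly improved already has Bayes sections, up to a null set.

\paragraph{Distributional Error Bound.}
Our main result is the following.

\begin{theorem}\label{thm:main}
Let $g\in\mathcal C_\Lambda$, and let $\varepsilon>0$ satisfy $\varepsilon\ge\|g-m\|_T$. By \eqref{eq:calib}, this holds whenever $\varepsilon^2\ge K_{\rho,\nu}\mathcal E_T(g)$. Put
\[
\ell=\log\frac{eD\Lambda\Delta}{\sigma\min\{\varepsilon,1\}},\qquad A=(\Lambda+\sqrt\ell\,)\,\ell .
\]
Then
\begin{equation}\label{eq:main}
W_2(\widehat p_T^g,p_1)\le CA\,\frac{\Delta\sqrt D}{\sigma^{3/2}}\,\varepsilon+C\sigma M .
\end{equation}
Furthermore, let $f$ be any $\Omega$-valued predictor such that $v^f_t$ is $L$-Lipschitz for all $t\le T$. Then
\begin{equation}\label{eq:oracle}
W_2(\widehat p_T^f,p_1)\le\frac{\sqrt{e\,\Gamma_L(T)}}{\sigma}\,\|f-g\|_T+CA\,\frac{\Delta\sqrt D}{\sigma^{3/2}}\,\varepsilon+C\sigma M .
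\end{equation}
\end{theorem}

In \eqref{eq:oracle}, the Gr\"onwall factor multiplies only the distance from $f$ to a freely chosen member of $\mathcal C_\Lambda$. For data in $\Omega$, taking $g=m$ and $\varepsilon\downarrow0$ recovers \eqref{eq:old} up to universal constants. When $f$ itself belongs to the class, taking $g=f$ removes the factor. For an arbitrary $f$ in the setting of Proposition~\ref{prop:complete}, inequality \eqref{eq:main} applies to $g_n$ with $\Lambda=1$ and any $\varepsilon^2>K_{\rho,\nu}\mathcal E_T(f)$, once $n$ is large.

To compare rates, fix $D,\Delta,\Lambda,M$ and let $\varepsilon^2=K_{\rho,\nu}\mathcal E_T$ be small. Letting $|x|\to\infty$ in \eqref{eq:ode} shows that $L\ge1/\sigma$ for every bounded predictor. If $1/\sigma>2\log(1/\varepsilon)$, the first term of \eqref{eq:old} is therefore large. Otherwise its second term is at least $1/(2\log(1/\varepsilon))$. In contrast, \eqref{eq:main} with $\sigma=\varepsilon^{2/5}$ gives
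\[
W_2(\widehat p_T^g,p_1)=O\big(\varepsilon^{2/5}\log^{3/2}(1/\varepsilon)\big).
\]
These guarantees also hold for the decoded table. Argmax decoding selects a nearest valid row, so it at most doubles the distance to $X_1$.

\paragraph{Matching Lower Bound.}
Both terms of \eqref{eq:main} are necessary.

\begin{theorem}\label{thm:lower}
Consider $D\ge3$ numerical columns with $p_1=\delta_0$, $\Omega=[-1,1]^D$, and $\Delta=2\sqrt D$. For every $T\in[\frac12,1)$ and $\varepsilon>0$, there is $g\in\mathcal C_1$ with Bayes sections such that $\|g-m\|_T\le\varepsilon$ and
\[
W_2(\widehat p_T^g,p_1)\ge\frac{c}{\log(D^2/\sigma^3)}\min\Big\{\Delta,\ \frac{\Delta\sqrt D}{\sigma^{3/2}}\,\varepsilon\Big\}+c\,\sigma M .
\]
\end{theorem}

For uniform $\rho$ and $\nu_t\equiv1$, this predictor has $\mathcal E_T(g)\le\varepsilon^2$. The minimum with $\Delta$ is unavoidable, because here $W_2\le\Delta+\sigma M$ for every $\Omega$-valued predictor. Hence \eqref{eq:main} is optimal over $\mathcal C_1$ in $\varepsilon$, $D$, and $T$ simultaneously, up to logarithms. In particular, no stopping time chosen from the risk level improves the worst-case exponent $1/5$.

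\section{Conclusion}

The exponential factor in the Wasserstein bound for mixed-type flow matching can be removed by controlling each output along its own coordinate. FUSE networks have this property with a weight-dependent constant. Admissible predictors on bounded ranges have it with a universal constant, and for Bayes sections the bound is sharp up to logarithms. Our results concern bounded predictions and the exact ODE. For a Lipschitz predictor outside the class, the Gr\"onwall factor remains on its distance to the class. We have not determined the exact logarithmic factor or the computational cost of forming $f^\sharp$.

\section*{Appendix}
\appendix
\section{Proofs}

We prove Proposition~\ref{prop:complete} and the two theorems in turn, and then treat FUSE networks.

\subsection{Proof of Proposition~\ref{prop:complete}}

\begin{proof}
First clip each numerical output of $f$ to its interval. This strictly lowers the loss wherever it changes the output.

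Fix a column. Let $\Theta$ be its set of endpoint values, which is a compact interval or the vertex set of a simplex. Let the context $w$ consist of $t\in(0,T]$ and the noisy values of the other columns. For a rule $h$ acting on the noisy column $ty+(1-t)\xi$, with $\xi$ standard normal, let $r(y,h)$ be its expected squared or logarithmic loss at $y\in\Theta$. Let $r_w(y)$ be this quantity for the rule that $f$ uses in context $w$.

For a prior $Q$, let $h_Q$ be the posterior mean and let $B(Q)=\int r(y,h_Q)Q(dy)$. Both losses are strictly proper, so $h_Q$ is the almost everywhere unique minimizer of the $Q$-average risk. By dominated convergence, $B(Q)$ and each value of $h_Q$ are weakly continuous in $Q$.

\paragraph{Domination.}
Let $\Theta_w=\{r_w<\infty\}$. For a numerical column, $\Theta_w=\Theta$ and $r_w$ is continuous. If $\Theta_w$ is empty, let $Q_w$ be uniform. Otherwise, let $Q_w$ maximize the continuous function
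\[
U(Q)=B(Q)-\int r_w\,dQ\le0
\]
over the compact set of priors on $\Theta_w$. There are finitely many possible sets $\Theta_w$, and $U$ is Borel in $w$. The measurable maximum theorem therefore gives a Borel choice of $Q_w$ \citep[Theorem~18.19]{ab}.

For $y\in\Theta_w$ and $\alpha\in(0,1)$, put $Q^\alpha=(1-\alpha)Q_w+\alpha\delta_y$. The $Q_w$-average risk of $h_{Q^\alpha}$ is at least $B(Q_w)$, so
\[
U(Q_w)\ge U(Q^\alpha)\ge(1-\alpha)U(Q_w)+\alpha\{r(y,h_{Q^\alpha})-r_w(y)\}.
\]
Rearranging and applying Fatou's lemma as $\alpha\downarrow0$ gives
\[
r(y,h_{Q_w})\le r_w(y)+U(Q_w)\le r_w(y).
\]
The inequality $r(y,h_{Q_w})\le r_w(y)$ is trivial outside $\Theta_w$.

Let $f^\sharp$ use $h_{Q_w}$ in each column. The noise in a column is independent of $w$ and $X_1$. Integrating with the time weights and summing over columns thus gives $\mathcal R_T(f^\sharp)\le\mathcal R_T(f)$. Suppose the two risks are finite and equal. Since $(t,X_t)$ has a positive density, clipping changed $f$ only on a null set, and $U(Q_w)=0$ for almost every $w$. Uniqueness of the Bayes rule then gives $f=f^\sharp$ almost everywhere.

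\paragraph{Smoothing.}
Extend $Q_w$ by a fixed prior for $t\notin(0,T]$. Let $Q^n_w$ be its convolution in $w$ with a smooth mollifier of radius $1/n$, and let $g_n$ use the rules $h_{Q_w^n}$. Then $g_n$ is smooth on $[0,T]\times\R^D$ and belongs to $\mathcal C_1$. Lebesgue differentiation, applied to a countable dense set of test functions on $\Theta$, shows that $Q^n_w\to Q_w$ weakly for almost every $w$. Hence $g_n\to f^\sharp$ almost everywhere, and bounded convergence completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

For a regular predictor $g$, put $\zeta_t=g_t-m_t$. Since $\partial_tp_t+\dv(p_tv_t^m)=0$, the relative residual in the continuity equation for $v^g$ is
\[
R_t:=\frac{\partial_tp_t+\dv(p_tv_t^g)}{p_t}=\frac{\dv(p_t\zeta_t)}{(1-t)p_t}.
\]
Lemma~\ref{lem:transport} turns a bound on $R$ into a Wasserstein bound. Lemma~\ref{lem:scalar} bounds each coordinate of the divergence by the prediction error. For a function indexed by $t$, the norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are taken under $p_t$.

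\begin{lemma}\label{lem:transport}
Let $g$ be any regular predictor. Suppose that $R=R^{(1)}+R^{(2)}$ and $\beta>0$ satisfy
\[
\int_0^T\|R^{(1)}_t\|_1dt\le\beta^2,\qquad
\int_0^T(1-t)\|R^{(2)}_t\|_2dt\le\sigma\beta,\qquad
\|\zeta\|_T\le\sigma^{3/2}\beta .
\]
Then $W_2(\widehat p_T^g,p_1)\le C(\Delta\beta+\sigma M)$. For $f$ as in Theorem~\ref{thm:main}, we also have
\[
W_2(\widehat p_T^f,\widehat p_T^g)\le\sigma^{-1}\sqrt{e\,\Gamma_L(T)}\,\|f-g\|_T+C\Delta\beta .
\]
\end{lemma}

\begin{proof}
The bound $1-t\ge\sigma$ and Cauchy--Schwarz give
\begin{equation}\label{eq:easy}
\int_0^T\|R_t^{(2)}\|_2dt\le\beta,\qquad \int_0^T\frac{\|\zeta_t\|_2}{1-t}dt\le\sigma\beta .
\end{equation}
Let $\Phi_{t,u}$ be the flow of $v^g$ from time $t$ to time $u$. The field is locally Lipschitz and grows linearly, so $\Phi_{t,u}$ is a locally bi-Lipschitz homeomorphism of $\R^D$. Let $J_{t,u}$ be its Jacobian determinant. Liouville's formula gives, for almost every $x$,
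\begin{equation}\label{eq:liouville}
p_u(\Phi_{t,u}x)\,J_{t,u}(x)=p_t(x)\exp\int_t^uR_w(\Phi_{t,w}x)\,dw .
\end{equation}

\paragraph{Exceptional trajectories.}
Fix $t\in[0,T]$, put $Y_u=\Phi_{t,u}(X_t)$, and let $\tau$ be the first $u$ at which $\int_t^u|R_w(Y_w)|dw$ reaches $1$, with $\tau=\infty$ if there is none. By \eqref{eq:liouville},
\begin{equation}\label{eq:dom}
\mathbb P(Y_u\in dx,\ \tau>u)\le e\,p_u(x)\,dx .
\end{equation}
Let $I_i=\int_t^{\tau\wedge T}|R^{(i)}_u(Y_u)|du$. By \eqref{eq:dom} and Minkowski's inequality, $\E I_1\le e\beta^2$ and $\E I_2^2\le e\beta^2$. On $\{\tau\le T\}$, one of $I_1,I_2$ is at least $1/2$. Hence
\begin{equation}\label{eq:bad}
\mathbb P(\tau\le T)\le6e\beta^2 .
\end{equation}

\paragraph{Remaining displacement.}
Let $\Pi$ be the projection onto $\Omega$, which is $1$-Lipschitz. Define
\[
d_t(x)=|\Pi\Phi_{t,T}x-\Pi x|\le\Delta .
\]
Since $v^m_u(X_u)=\E[X_1-X_0\mid X_u]$, we have $\|v_u^g\|_2\le M+\|\zeta_u\|_2/(1-u)$. Bound $d_t(X_t)$ by $\Delta$ on $\{\tau\le T\}$ and by the length of the trajectory otherwise. Then \eqref{eq:easy}, \eqref{eq:dom}, and \eqref{eq:bad} give
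\begin{equation}\label{eq:disp}
\|d_t\|_2\le C\Delta\beta+\sqrt e\int_t^T\|v_u^g\|_2du\le C\{\Delta\beta+(1-t)M\}.
\end{equation}

\paragraph{Transported test functions.}
Let $\chi$ be $1$-Lipschitz on $\Omega$, and put $\varphi=\chi\circ\Pi$. Differentiate \eqref{eq:liouville} in $u$ with $t=0$, multiply by $\varphi(\Phi_{0,T}x)$, and integrate over $u$ and $x$. A change of variables gives
\[
\int\varphi\,dp_T-\int\varphi\,d\widehat p^g_T=\int_0^T\!\!\int(\varphi\circ\Phi_{t,T})\,R_tp_t\,dx\,dt .
\]
Fubini's theorem applies because $\varphi$ is bounded and $\int_0^T\|R_t\|_1dt<\infty$.

Write $\varphi\circ\Phi_{t,T}$ as $\varphi$ plus a remainder, which is bounded in absolute value by $d_t$. For almost every $t$, both $p_t\zeta_t$ and its divergence are integrable. Integration by parts therefore gives $|\int\varphi R_tp_t|\le\|\zeta_t\|_2/(1-t)$. The remainder contributes at most $\Delta\|R_t^{(1)}\|_1+\|d_t\|_2\|R_t^{(2)}\|_2$. By \eqref{eq:easy}, \eqref{eq:disp}, and Kantorovich duality,
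\[
W_1(\Pi_\#\widehat p_T^g,\Pi_\#p_T)\le C(\Delta\beta^2+\sigma M\beta).
\]
Measures on $\Omega$ satisfy $W_2^2\le\Delta W_1$. Consequently,
\begin{equation}\label{eq:proj}
W_2(\Pi_\#\widehat p_T^g,\Pi_\#p_T)\le C(\Delta\beta+\sigma M).
\end{equation}

\paragraph{Removing the projection.}
Let $\kappa=\|\dist(X_1,\Omega)\|_{L^2}$. Some $t\in[T-\sigma,T]$ satisfies $\|\zeta_t\|_2\le\sigma\beta$. The mean squared error of $m_t(X_t)$ as an estimator of $X_1$ is at most that of $X_t$. Hence
\[
\kappa\le\|X_1-g_t(X_t)\|_{L^2}\le2\sigma M+\sigma\beta,
\qquad \|\Pi X_T-X_1\|_{L^2}\le\sigma M+\kappa .
\]
The ODE gives $\frac{d}{dt}\{\widehat X_t/(1-t)\}=g_t(\widehat X_t)/(1-t)^2$. Integrating,
\begin{equation}\label{eq:avg}
\widehat X_T=\sigma\widehat X_0+T\bar g\qquad\text{for a random }\bar g\in\Omega .
\end{equation}
By convexity, $\|\dist(\widehat X_T,\Omega)\|_{L^2}\le\sigma\|\dist(X_0,\Omega)\|_{L^2}\le\sigma(M+\kappa)$. These bounds and \eqref{eq:proj} prove the first claim.

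\paragraph{Comparison with $f$.}
Take $t=0$ in the definitions of $Y$ and $\tau$, and let $Y^f$ be the trajectory of $v^f$ from the same point. By \eqref{eq:avg} for both predictors, $|Y^f_T-Y_T|\le\Delta$. Gr\"onwall's inequality and Cauchy--Schwarz also give
\[
|Y_T^f-Y_T|^2\le\frac{\Gamma_L(T)}{\sigma^2}\int_0^T|f_u(Y_u)-g_u(Y_u)|^2du .
\]
Use the first bound with \eqref{eq:bad} on $\{\tau\le T\}$, and the second with \eqref{eq:dom} on its complement. This proves the second claim.
\end{proof}

The next lemma makes no assumption on the true prior.

\begin{lemma}\label{lem:scalar}
Let $\theta$ be a real random variable and let $\xi\sim\mathcal N(0,1)$ be independent of it. Let $U=\theta+\xi$ have density $q$, and put $h_0(u)=\E[\theta\mid U=u]$. Let $B\ge0$ and $\Lambda\ge1$. Suppose that $h:\R\to\R$ is either
\begin{enumerate}
\item[(i)] the posterior mean in this model for a prior on an interval of length at most $B$, or
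\item[(ii)] the restriction of a holomorphic function on $|\operatorname{Im}u|<1/\Lambda$ whose image has diameter at most $3B$.
\end{enumerate}
For real $n\ge\log(e\Lambda(1+B))$, put $a=\Lambda+\sqrt n$ and $\psi(r)=\min\{r^2/(an)^2,|r|\}$. Then $\zeta=h-h_0$ satisfies
\[
\int\psi\Big(\frac{(q\zeta)'}{q}\Big)q\le C\int\zeta^2q+Ce^{-2n}.
\]
\end{lemma}

\begin{proof}
Since $\psi(r+r')\le4\psi(r)+4\psi(r')$, we may treat $\zeta q'/q$ and $\zeta'$ separately. We use the identities $q'/q=h_0(u)-u=-\E[\xi\mid U=u]$ and $h_0'=\operatorname{Var}(\xi\mid U=u)$. Let
\[
G=\{u:\E[e^{\xi^2/4}\mid U=u]\le e^{16n}\}.
\]
Markov's inequality gives $\int_{G^c}q\le\sqrt2e^{-16n}$. By Cauchy--Schwarz, $\E[\xi^2;U\notin G]\le Ce^{-8n}$.

On $G$, Jensen's inequality gives $(q'/q)^2\le64n$. Using the quadratic branch of $\psi$ on $G$ and the linear branch on $G^c$,
\[
\int\psi(\zeta q'/q)\,q\le64\int\zeta^2q+Ce^{-4n}\Big(\int\zeta^2q\Big)^{1/2}.
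\]
This is of the required size.

Next, $|h'|\le3e^{2n}$, by the variance formula in case (i) and Cauchy's estimate in case (ii). Hence $\int_{G^c}|\zeta'|q\le Ce^{-2n}$. Partition $\R$ into intervals of length $1/a$. For each interval $I$ that meets $G$, choose $u_0\in I\cap G$ and put $W=[u_0-4/a,u_0+4/a]$. These windows have bounded overlap, so it suffices to prove
\begin{equation}\label{eq:local}
\int_I\psi(\zeta')q\le C\int_W\zeta^2q+Ce^{-2n}\int_Iq .
\end{equation}

\paragraph{Laplace transforms.}
We use the following observation. Suppose $N(w)=\E e^{wV}$ satisfies $N(\pm4)\le C_0$. Then $1/C_0\le N\le C_0$ on $[-4,4]$, by convexity and $N(w)N(-w)\ge1$. For real $x,y$ with $|x|\le3$,
\[
|N(x+iy)-N(x)|\le|y|\,\E e^{4|V|}\le2C_0|y| .
\]
Thus $\log N$ and its first two derivatives are holomorphic and bounded on a complex neighborhood of $[-2,2]$. The neighborhood and the bounds depend only on $C_0$.

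Let $N_0(w)=\E[e^{-w\xi/a}\mid U=u_0]$. Since $a^2\ge n\ge1$, Jensen's inequality gives $\E[e^{\xi^2/(4a^2)}\mid U=u_0]\le e^{16}$. The observation therefore applies to $N_0$ with a universal $C_0$. Direct calculation gives
\[
q(u_0+w/a)=q(u_0)e^{-w^2/(2a^2)}N_0(w),\qquad h_0(u_0+w/a)=u_0+a(\log N_0)'(w).
\]
In particular, $cq(u_0)\le q\le Cq(u_0)$ on $W$. Put $F(w)=\zeta(u_0+w/a)/a$ and $\delta^2=\int_{-4}^4F^2$. A change of variables gives
\begin{equation}\label{eq:scale}
aq(u_0)\delta^2\le C\int_W\zeta^2q,\qquad
\int_I\psi(\zeta')q\le Caq(u_0)\min\Big\{\frac1{n^2}\int_{-1}^1F'^2,\ \int_{-1}^1|F'|\Big\}.
\end{equation}
In case (i), the same calculation for the other prior shows that $F=(\log N_1-\log N_0)'$, where $N_1$ is the Laplace transform of a probability measure.

\paragraph{Case (i) with $\delta>1$.}
Since $\log N_1$ is convex, $F'\ge-C$ on $[-2,2]$. Choose $w_-\in[-2,-1]$ and $w_+\in[1,2]$ with $|F(w_\pm)|\le\delta$. Then
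\[
\int_{-1}^1|F'|\le F(w_+)-F(w_-)+C\le C\delta^2 .
\]
Together with \eqref{eq:scale}, this proves \eqref{eq:local}.

\paragraph{Remaining cases.}
In case (i) with $\delta\le1$, integrating $F$ from $0$ gives $N_1(\pm4)\le e^2N_0(\pm4)$, so the observation applies to $N_1$. In case (ii), $h(u_0+w/a)$ is holomorphic for $|\operatorname{Im}w|<1$. In both cases, $F$ is holomorphic on a universal neighborhood of $[-2,2]$, where $|F-F(0)|\le Ce^n$.

By Bernstein's classical estimate, the Chebyshev coefficient of $F$ of degree $k\ge1$ is then at most $Ce^{n-ck}$ in absolute value. The $k$th Chebyshev polynomial has derivative $O(k^2)$. Truncation therefore gives a polynomial $P$ of degree $k\le Cn$ with $|F-P|+|F'-P'|\le Ce^{-3n}$ on $[-2,2]$. Expansion in Legendre polynomials gives
\[
\int_{-2}^2(4-w^2)P'^2\le k(k+1)\int_{-2}^2P^2 .
\]
Hence $\int_{-1}^1F'^2\le Cn^2(\delta^2+e^{-6n})$. Since $aq(u_0)\le Ca^2\int_Iq$ and $a\le2e^n$, inequality \eqref{eq:scale} again gives \eqref{eq:local}.
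\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $t\in(0,T]$ and a coordinate $j$, and put $s=t/(1-t)$. Conditionally on $X_{t,-j}$, the variable
\[
U=X_{t,j}/(1-t)=sX_{1,j}+X_{0,j}
\]
follows the model of Lemma~\ref{lem:scalar}. Viewed as functions of $u=x_j/(1-t)$, the two rules are $h_0=sm_{t,j}$ and $h=sg_{t,j}$, with $B=s\Delta$.

Take $n_t=\ell\log(e/t)\ge\ell+\log(1/t)$. This choice is allowed because $1+s\Delta\le\Delta/\sigma$. It satisfies
\[
De^{-2n_t}\le s^2\varepsilon^2,\qquad A_t:=(\Lambda+\sqrt{n_t})n_t\le A\log^{3/2}(e/t).
\]
The argument of $\psi$ in the lemma is $r_j=t\,\partial_j(p_t\zeta_{t,j})/p_t$, and $R_t=\sum_jr_j/\{t(1-t)\}$. Put $b_t^2=\|\zeta_t\|_2^2+\varepsilon^2$, so that $\int_0^Tb_t^2dt\le2\varepsilon^2$. Averaging the lemma over $X_{t,-j}$ and summing over $j$ gives, for almost every $t$,
\[
\sum_j\int\min\{r_j^2/A_t^2,|r_j|\}\,p_t\le Cs^2b_t^2 .
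\]
At each point, let $R^{(1)}_t$ collect the terms of $R_t$ with $|r_j|>A_t^2$, and let $R_t^{(2)}$ collect the others. The triangle inequality and Cauchy--Schwarz over $j$ give
\[
\|R_t^{(1)}\|_1\le\frac{Cb_t^2}{(1-t)^3},\qquad
\|R_t^{(2)}\|_2\le\frac{CA_t\sqrt D\,b_t}{(1-t)^2}.
\]
Since $\int_0^T\log^3(e/t)(1-t)^{-2}dt\le C/\sigma$, it follows that
\[
\int_0^T\|R_t^{(1)}\|_1dt\le\frac{C\varepsilon^2}{\sigma^3},\qquad
\int_0^T(1-t)\|R_t^{(2)}\|_2dt\le\frac{CA\sqrt D\,\varepsilon}{\sqrt\sigma}.
\]
Lemma~\ref{lem:transport} thus applies with $\beta=CA\sqrt D\,\varepsilon\sigma^{-3/2}$. Its two conclusions give \eqref{eq:main} and \eqref{eq:oracle}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

The predictor first steers some trajectories into a very unlikely set. It then displaces them at almost no cost in risk.

\begin{proof}
Here $m=0$ and $M=\sqrt D$. In the variables $z=x/(1-t)$ and $s=t/(1-t)$, the ODE is $dz/ds=g$ on $[0,S]$, where $S=T/\sigma$. Under every $p_t$, the vector $z$ is standard normal. Put
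\[
\lambda=\log(D^2/\sigma^3),\qquad n=\lfloor(D-1)/2\rfloor\ge D/4,\qquad \gamma=4\lambda/n .
\]
If $3\gamma>S$, then $\sigma\ge1/(13\lambda)$, and $g=0$ suffices because it gives $W_2=\sigma\sqrt D$. We may therefore assume $3\gamma\le S$.

\paragraph{Construction.}
Index the coordinates by $0,\dots,D-1$, and fix $\eta\in(0,1]$. With $\xi\sim\mathcal N(0,1)$, choose three Lipschitz functions:
\begin{itemize}
\item $G:\R\to[0,1]$ with $\E G(\xi)^2\le\eta$ and $\mathbb P(G(\xi)=1)\ge\eta/2$;
\item $\chi:\R\to[-1,1]$ with $\chi(u)=\operatorname{sign}u$ for $|u|\ge1/(2n)$;
\item $H:\R^n\to[0,1]$ equal to $1$ if $\min_j|z_j|\ge\gamma$ and to $0$ if $\min_j|z_j|\le\gamma/2$.
\end{itemize}
Define
\begin{align*}
g_j&=\frac{3\gamma}{S}\,G(z_0)\prod_{1\le i\le n,\ i\ne j}\chi(z_i)&&\text{for }1\le j\le n,\quad S/3\le s<2S/3,\\
g_k&=G(z_0)H(z_1,\dots,z_n)&&\text{for }k>n,\quad 2S/3\le s\le S,
\end{align*}
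and set all other values to zero. The predictor is regular. Each section is constant, and so is the Bayes rule of a point mass. Thus $g\in\mathcal C_1$.

\paragraph{Risk.}
The bound $\mathbb P(|\xi|>u)\le e^{-u/2}$ gives $\E H^2\le e^{-\gamma n/4}=\sigma^3/D^2$ under the standard normal law. The first phase occupies a $t$-interval of length at most $3\sigma$, and $1/S\le2\sigma$. Hence, for a universal $C_0$,
\[
\|g\|_T^2\le3\sigma n(6\gamma\sigma)^2\eta+\eta\sigma^3/D\le C_0\lambda^2\eta\sigma^3/D .
\]
Take $\eta=\min\{1,D\varepsilon^2/(C_0\lambda^2\sigma^3)\}$, so that $\|g-m\|_T\le\varepsilon$.

\paragraph{Displacement.}
Consider initial points with $G(z_0)=1$, $\min_{1\le j\le n}|z_j|\ge1/(2n)$, and $\prod_{j=1}^nz_j>0$. These three events are independent, and their intersection has probability at least $\eta/8$. On it, $g_j=(3\gamma/S)\operatorname{sign}z_j$ throughout the first phase. Each $|z_j|$ with $1\le j\le n$ therefore increases by $\gamma$, and $H=1$ throughout the second phase.

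For $k>n$, we have $\widehat X_{T,k}=\sigma\widehat X_{0,k}+TV/3$, where $V$ is the value of $GH$ in the second phase. The variable $V$ is independent of $\widehat X_{0,k}$, and $\E V^2\ge\eta/8$. There are at least $D/4$ such coordinates, so
\[
W_2^2(\widehat p_T^g,\delta_0)=\E|\widehat X_T|^2\ge\frac D4\Big(\sigma^2+\frac{\eta}{288}\Big).
\]
Substituting $\eta$ proves the theorem.
\end{proof}

\subsection{Analytic Sections of FUSE Networks}

The network of \citet{cha} consists of an affine tokenization, finitely many residual branches, and output heads. Each branch and each head starts with layer normalization, with $\epsilon_{\rm LN}>0$. It then applies an affine modulation and a fixed real-analytic map built from affine maps, products, softmax, and GELU. All time-dependent coefficients are continuous on $[0,1]$.

\begin{lemma}\label{lem:fuse}
Every such network belongs to $\mathcal C_\Lambda$ for some $\Omega$ and $\Lambda$ that do not depend on $T$.
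\end{lemma}

\begin{proof}
Constants in this proof may depend on the weights. Call a time-dependent real map \emph{uniformly analytic} if it extends holomorphically to a tube $|\operatorname{Im}x|<c$ with bounded derivative, uniformly in $t\in[0,1]$. Such a map $F$ satisfies $|F(x)-F(\operatorname{Re}x)|\le C|\operatorname{Im}x|$. The property is therefore preserved by sums, concatenation, and composition. It holds for affine maps with bounded coefficients.

Normalization sends a centered token $y\in\mathbb C^{d_h}$ to $y\,(d_h^{-1}\sum_iy_i^2+\epsilon_{\rm LN})^{-1/2}$. If $|\operatorname{Im}y|^2\le d_h\epsilon_{\rm LN}/3$, then
\[
\operatorname{Re}\Big(d_h^{-1}\sum_iy_i^2+\epsilon_{\rm LN}\Big)\ge\tfrac12\big(d_h^{-1}|y|^2+\epsilon_{\rm LN}\big).
\]
Normalization is thus holomorphic and bounded on a tube. By Cauchy's estimate, it is uniformly analytic.

For real inputs, the normalized and modulated tokens lie in a fixed compact set. The real-analytic map that follows extends, with bounded derivative, to a complex neighborhood of that set. Hence every branch and head is bounded and uniformly analytic. The whole network is therefore uniformly analytic, and its real outputs lie in a closed ball $\Omega$. For $\Lambda$ large enough, each section $h$ is holomorphic on $|\operatorname{Im}u|<1/\Lambda$ and satisfies $|h(u)-h(\operatorname{Re}u)|\le\Delta$ there. Its image has diameter at most $3\Delta$.
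\end{proof}

\section{Related Work}

\paragraph{Wasserstein Bounds for Learned Flows.}
The closest result is Theorem~1 of \citet{cha}, whose setting and inequality \eqref{eq:calib} we use. Its Gr\"onwall argument, which also gives the first term of \eqref{eq:oracle}, goes back to \citet{albergo} and \citet{benton}. \citet{lee} relate cross-entropy to Wasserstein error for language flows. \citet{benton}, \citet{kunkel}, and \citet{steph} control the exponential factor through regularity assumptions on the data. Time-dependent or one-sided Lipschitz constants do not remove it for categorical data. For a single fair binary column, $\nabla m_t$ has eigenvalue $t/\{2(1-t)^2\}$ at a tie, so even the exact field has a factor $\exp\Theta(\sigma^{-2})$. \citet{zhou} and \citet{cont} show that a small training error does not by itself make a sampler stable.

\paragraph{Total Variation Bounds.}
\citet{li} track density ratios along trajectories under an assumption on the Jacobian error. \citet{huang} use the residual $\dv(p_t\zeta_t)$ and bound it by interpolation. For compactly supported data and score error $\varepsilon$, they obtain total variation error of order $\varepsilon^{1-1/k}$ from $k$ bounded derivatives of the learned score. We borrow both the density-ratio and the residual viewpoints. Converting such estimates directly to $W_2$ gives at best order $\sqrt\varepsilon$. Lemma~\ref{lem:transport} avoids this loss by combining the quadratic bound \eqref{eq:bad} with the small remaining displacement \eqref{eq:disp}.

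\paragraph{Leave-One-Out Prediction and Bayes Rules.}
Networks that separate a coordinate from its context were developed by \citet{hollow} and \citet{sun}. Recovering a posterior from a leave-one-out prediction and the known likelihood appears in \citet{gourevitch} and \citet{wald26}, and we claim no novelty for that parameterization. The proof of Proposition~\ref{prop:complete} adapts the classical least favorable prior argument \citep{wald50}. \citet{chenwu} use polynomial approximation and Bernstein-type inequalities to bound the difference of Gaussian posterior means by a Hellinger distance. Lemma~\ref{lem:scalar} applies related tools locally and one derivative higher, without tail conditions on the true prior.

\end{document}
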